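# A Short Proof and a Correction of the Ahmad–Ansari Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the convergence theorem of Ahmad and Ansari for generalized nonlinear variational inclusions with step size $0<\alpha\le1$. A single identity for the reflected resolvent shows that the iteration is a contraction, under a weaker condition than theirs. Their statement also admits step sizes $\alpha>1$, and there it is false in general. For these step sizes, the same identity gives a convergence condition that is sharp in terms of the constants in their step-size rule.

**Keywords**—Variational inclusions, Iterative algorithm, Reflected resolvent, Relaxed Lipschitz operators.

## 1. INTRODUCTION

In 2000, Ahmad and Ansari [1] proposed a resolvent iteration for a class of variational inclusions, building on the work of Hassouni and Moudafi [2], Yao [3], and Verma [4]. Their convergence proof passes through a chain of estimates for consecutive iterates and ends with a Cauchy sequence argument. We know of no other proof of their theorem. In this paper, we replace that chain by one operator identity, from which the contraction constant is read off. Banach's fixed-point theorem then gives existence, uniqueness, and convergence together.

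The theorem needs a correction. The proof in [1] tacitly uses $\alpha\le1$, which does not follow from its hypotheses, and Example 4.1 below satisfies all those hypotheses but diverges. Theorem 4.1 proves the full assertion for $0<\alpha\le1$. Theorem 4.2, which is not needed for that proof, determines the values of the constants in the step-size rule for which the assertion survives when $\alpha>1$.

The fixed-point formulation and the two elementary bounds (4.3) are those of [1], and we reprove them. Nonexpansiveness of the reflected resolvent is classical; see [5, Proposition 4.4]. The closest antecedent of our estimate is the observation of Nesterov and Scrimali [6] that the projection of a point onto a moving convex set $c(x)+K$ is Lipschitz in $x$ with the constant of $c$, rather than twice that constant. We also use the fact that the hypotheses force the multivalued map to be single-valued. A related phenomenon was pointed out by Liu and Li [7].

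## 2. PRELIMINARIES

Throughout, $H\ne\{0\}$ is a real Hilbert space with identity map $I$, and $\varphi:H\to\mathbb R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous. We are given maps $f,g:H\to H$ and a multivalued map $T:H\to2^H$ with nonempty values. The generalized nonlinear variational inclusion problem (GNVIP) asks for $x\in H$ and $w\in T(x)$ with $g(x)\in\operatorname{dom}\partial\varphi$ and

$$\langle g(x)-f(w),\,y-g(x)\rangle\ge\varphi(g(x))-\varphi(y),\qquad\forall\,y\in H.$$

By the definition of the subdifferential, this says exactly that

$$f(w)-g(x)\in\partial\varphi(g(x)).\tag{2.1}$$

We use Moreau's theorem [8]: for every $\alpha>0$ and $y\in H$, there is exactly one $z\in H$ with $y-z\in\alpha\,\partial\varphi(z)$.

**Definition 2.1.** *The map $J:y\mapsto z$ is the resolvent of index $\alpha$ of $\partial\varphi$, and $R=2J-I$ is the reflected resolvent.*

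The map $R$ is nonexpansive. Indeed, put $u=y_1-y_2$ and $v=J(y_1)-J(y_2)$. Adding the two subgradient inequalities gives $\langle u-v,v\rangle\ge0$, so

$$\|2v-u\|^2=\|u\|^2-4\langle u-v,v\rangle\le\|u\|^2.$$

We write $\operatorname{Lip}S$ for the least Lipschitz constant of a map $S:H\to H$.

## 3. ITERATIVE ALGORITHM

In this section, we recall the algorithm of [1] and the equation behind it. Fix $\alpha>0$.

**Lemma 3.1.** *A pair $x\in H$, $w\in T(x)$ solves GNVIP if and only if*

$$g(x)=J\big((1-\alpha)g(x)+\alpha f(w)\big).$$

**Proof.** By the definition of $J$, the equation means $\alpha(f(w)-g(x))\in\alpha\,\partial\varphi(g(x))$, which is (2.1). ∎

**Algorithm 3.1.** Start from any $x_0\in H$. For $n\ge0$, take $w_n\in T(x_n)$ and set

$$x_{n+1}=x_n-g(x_n)+J\big((1-\alpha)g(x_n)+\alpha f(w_n)\big).$$

## 4. CONVERGENCE THEOREM

We keep the operator hypotheses of [1], whose terms are recalled in Definition 4.1.

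**(H)** The map $g$ is strongly monotone with constant $r\ge0$ and Lipschitz with constant $s>0$. The map $f$ is Lipschitz with constant $t>0$. The map $T$ is Lipschitz with constant $m\ge1$ and relaxed Lipschitz with respect to $f$ with constant $k\le0$.

Put

$$L=tm,\qquad p=\sqrt{1-2r+s^2},\qquad q=\sqrt{(1-\alpha)^2+2\alpha(1-\alpha)k+\alpha^2L^2}.$$

With $D=1-2k+L^2-p^2$ and $\beta=1-k+p(1-2p)$, the step-size rule of [1, Theorem 4.1] reads

$$p<\tfrac12,\quad D>0,\quad\beta>\sqrt{4p(1-p)D},\quad\left|\alpha-\frac\beta D\right|<\frac{\sqrt{\beta^2-4p(1-p)D}}{D}.\tag{4.1}$$

**Theorem 4.1.** *Assume* (H) *and $0<\alpha\le1$. Suppose that* (4.1) *holds or, more generally, that $p+q<1$. Then GNVIP has a unique solution $(x,w)$, and the sequences of Algorithm 3.1 satisfy*

$$\|x_n-x\|\le\theta^n\|x_0-x\|,\qquad\|w_n-w\|\le m\,\theta^n\|x_0-x\|,\tag{4.2}$$

*with $\theta=p+q<1$.*

**Definition 4.1.** *(See [1].) In* (H)*, strong monotonicity of $g$, Lipschitz continuity of $T$, and the relaxed Lipschitz property mean, respectively, that*

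$$\begin{aligned}
\langle g(x_1)-g(x_2),x_1-x_2\rangle&\ge r\|x_1-x_2\|^2,\\
\|w_1-w_2\|&\le m\|x_1-x_2\|,\\
\langle f(w_1)-f(w_2),x_1-x_2\rangle&\le k\|x_1-x_2\|^2,
\end{aligned}$$

*for all $x_1,x_2\in H$ and all $w_1\in T(x_1)$, $w_2\in T(x_2)$.*

**Proof of Theorem 4.1.** Taking $x_1=x_2$ in the Lipschitz condition shows that $T$ is single-valued. Set

$$E=I-g,\qquad B=(1-\alpha)I+\alpha\,f\circ T.$$

Expanding the squared norms of the increments of these maps, and using (H) and $\alpha(1-\alpha)\ge0$, gives

$$\operatorname{Lip}E\le p,\qquad\operatorname{Lip}B\le q.\tag{4.3}$$

The algorithm iterates the map $F=E+J\circ(B-(1-\alpha)E)$. Since $2J=I+R$,

$$\boxed{\,2F=B+(1+\alpha)E+R\circ\big(B-(1-\alpha)E\big).\,}\tag{4.4}$$

As $R$ is nonexpansive,

$$2\operatorname{Lip}F\le q+(1+\alpha)p+q+(1-\alpha)p=2(p+q).$$

If $p+q<1$, Banach's theorem gives a unique fixed point $x$ of $F$. By Lemma 3.1, $(x,T(x))$ is the unique solution of GNVIP, and (4.2) follows from $\operatorname{Lip}F\le\theta$ and $\operatorname{Lip}T\le m$.

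It remains to check that (4.1) implies $p+q<1$. For any $\alpha>0$, squaring the last inequality of (4.1) gives

$$0>D\alpha^2-2\beta\alpha+4p(1-p)=q^2-(1-2p+\alpha p)^2.$$

Since $p<1/2$, it follows that

$$q<1-2p+\alpha p,\tag{4.5}$$

and the right-hand side is at most $1-p$ when $\alpha\le1$. ∎

**Remark 4.1.** The contraction factor in [1] is $(2-\alpha)p+q$. The cancellation in $(1+\alpha)p+(1-\alpha)p$ lowers it to $p+q$, and the single condition $p+q<1$ replaces the four inequalities (4.1). The new condition is strictly weaker. For $T=I$, $f=-I$, $k=-1$, $t=m=1$, and $\alpha=1/2$, we have $q=0$, so every $p<1$ is allowed.

We now turn to $\alpha>1$. Here the argument of [1] fails twice: it takes the factor $1-\alpha$ out of a norm without an absolute value, and it multiplies the relaxed Lipschitz inequality by the negative number $2\alpha(1-\alpha)$. The following example shows that no other argument can prove the statement as printed.

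**Example 4.1.** Let $H=\mathbb R$, $\varphi=0$, $g(x)=5x/4$, $f(x)=-x/4$, and $T(x)=\{x\}$. Then (H) holds with the optimal constants $r=s=5/4$, $t=1/4$, $m=1$, and $k=-1/4$. We find

$$p=\tfrac14,\qquad D=\tfrac32,\qquad\beta=\tfrac{11}8,\qquad\beta^2-4p(1-p)D=\tfrac{49}{64}.$$

Thus (4.1) holds exactly when $1/3<\alpha<3/2$. Since $J=I$, the algorithm is $x_{n+1}=(1-\tfrac32\alpha)x_n$. The admissible value $\alpha=7/5$ gives $x_n=(-11/10)^nx_0$, which diverges for every $x_0\ne0$.

Identity (4.4) also supplies the correct condition in this range.

**Theorem 4.2.** *Assume* (H) *and $\alpha>1$.*

(i) *If $\alpha(1+p+L)<2$, then GNVIP has a unique solution, and* (4.2) *holds with $\theta=\alpha(1+p+L)-1<1$.*

(ii) *If $\alpha(1+p+L)\ge2$, then there is a problem on $\mathbb R$ satisfying* (H)*, with the same $p,k,t,m$, for which $\{x_n\}$ fails to converge whenever $x_0\ne0$.*

(iii) *If* (4.1) *holds, then $p+L<1$ and GNVIP has a unique solution, whether or not the algorithm converges.*

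**Proof.** (i) Identity (4.4) and the bound $\operatorname{Lip}E\le p$ hold for every $\alpha>0$. The triangle inequality gives $\operatorname{Lip}B\le\alpha-1+\alpha L$. Hence

$$\operatorname{Lip}F\le\operatorname{Lip}B+\tfrac12\big((1+\alpha)+(\alpha-1)\big)p\le\alpha(1+p+L)-1,$$

and we conclude by Banach's theorem as before.

(ii) The Cauchy–Schwarz inequality and (H) give $-L\le k$. Therefore the data

$$\varphi=0,\qquad g(x)=(1+p)x,\qquad f(x)=-tx,\qquad T(x)=\{mx\}$$

satisfy (H) on $\mathbb R$, with $r=s=1+p$ and the given $p,k,t,m$. The algorithm becomes $x_{n+1}=(1-\alpha(1+p+L))x_n$, and the multiplier is at most $-1$.

(iii) Since $(1-\alpha)k\ge0$, we have $q\ge\alpha L$. Then (4.5) gives $L-p<(1-2p)/\alpha<1-2p$, so $p+L<1$. At step size $1$ we have $q=L$, and Theorem 4.1 applies. This proves the claim, because GNVIP does not depend on the step size. ∎

**Remark 4.2.** Fix constants $\alpha>0$, $p$, $k$, $t$, $m$ that arise from a problem satisfying (H) and (4.1). By Theorems 4.1 and 4.2, every problem satisfying (H) with these constants has a unique solution. The convergence asserted in [1] holds for all these problems if and only if

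$$\alpha\le1\qquad\text{or}\qquad\alpha(1+p+tm)<2.$$

If $p+tm\ge1$, then (4.1) itself forces $\alpha\le1$, and Theorem 4.1 gives the statement of [1] with no added hypothesis.
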